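# A short convergence proof for the multiobjective double bundle method for constrained DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiobjective double bundle method of Montonen and Joki treats problems whose objectives and constraints are differences of convex (DC) functions. We give a short, self-contained proof that it stops after finitely many steps at an approximately Clarke stationary point of its improvement function. The assumptions are the original ones: the DC components of that function have polytopes as subdifferentials, and the initial level set is compact. Both inner loops are handled by one fact, namely that a bounded set contains only finitely many uniformly separated points. We correct an index misprint, and we add an arbitrarily small sufficient-decrease term to the step-length rule, which is undefined as printed and can fail to terminate without such a term. The original claim that the final point is exactly weakly Pareto stationary is false. We prove that this property holds in the limit of vanishing tolerances under a Mangasarian–Fromovitz type condition.

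**Keywords:** Multiobjective optimization, Nonsmooth optimization, DC programming, Bundle methods, Finite termination

## 1 Introduction

A descent method for a multiobjective problem improves all objectives at once while remaining feasible. One way to achieve this is to decrease the improvement function [7]. For nonsmooth DC problems, Montonen and Joki [9] combined this function with the double bundle method [5] and obtained the multiobjective double bundle method (MDBDC). Its main convergence result is finite termination at an approximately Clarke stationary point [9, Theorem 3.10], from which weak Pareto stationarity is deduced [9, Theorem 3.11]. Later accounts appear in [10, 11]. Our comparisons and corrections refer to the report [9]; we have not checked them against the full texts of the later versions.

The method has an outer loop and two inner loops, which are analysed separately in [9]. For the loop testing stationarity, the subgradient construction and the termination estimate are imported from the preliminary version of [5]. For the cutting plane loop, the subgradients, linearization errors and proximity parameters are bounded, and limits are taken along nested subsequences. Related stationarity tests are analysed in [3, Theorem 3.10] and [8, Theorem 4.3] by estimating how fast a minimum-norm vector shrinks, in the tradition of Wolfe [14].

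The purpose of this paper is to show that one argument covers both inner loops. Each subgradient stored by the first loop lies at least a fixed distance from all earlier ones, and the same is true of each point stored by the second loop. Boundedness then ends both loops. No contraction estimate, bound on linearization errors or limit of model values is needed. The idea is that of Kelley's convergence proof for the cutting plane method [6], and the outer loop is handled by the usual descent count [4]. Our contribution is the resulting short proof for the whole of MDBDC.

The statements of [9] cannot be proved literally, and we depart from them in two ways.

* The step-length is defined in [9] as the maximum of an open set. Taking the supremum, or any long step with strict decrease, can produce an infinite run. We insert an Armijo term [1] with an arbitrarily small coefficient, a standard device for which we claim no novelty. With this repair and one corrected index, Theorem 3.5 below gives the full conclusion of [9, Theorem 3.10] under the same assumptions and for the same parameter ranges.
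* Theorem 3.11 of [9] is false, both because the tolerances are positive and because its constraint qualification is too weak. Theorem 3.6 below is a corrected version.

Section 2 fixes the notation. Section 3 states the method and proves its convergence. Section 4 contains the counterexamples behind the two departures, and Section 5 concludes the paper.

## 2 Preliminaries

The problem under study is

$$\min_{x\in X}\ f_1(x),\dots,f_k(x),\qquad X=\{x\in\mathbb R^n\mid g_l(x)\le 0,\ l=1,\dots,m\},\tag{1}$$

where $f_i=p_i-q_i$ and $g_l=r_l-s_l$, and the functions $p_i,q_i,r_l,s_l:\mathbb R^n\to\mathbb R$ are convex.

We use the following textbook facts. A convex function $p:\mathbb R^n\to\mathbb R$ is Lipschitz on bounded sets, and its directional derivative is $p'(z;d)=\max\{w^Td\mid w\in\partial p(z)\}$ [13, Theorems 10.4 and 23.4]. For a locally Lipschitz function $f$, the *Clarke subdifferential* is

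$$\partial f(z)=\{\xi\mid \xi^Tu\le f^\circ(z;u)\text{ for all }u\},\qquad f^\circ(z;u)=\limsup_{z'\to z,\ \lambda\downarrow0}\frac{f(z'+\lambda u)-f(z')}{\lambda}.$$

It is nonempty, convex, compact and upper semicontinuous in $z$, and its elements are bounded in norm by any Lipschitz constant of $f$ near $z$. For convex $f$ it is the usual subdifferential. The subdifferential of a finite maximum is contained in the convex hull of the subdifferentials of the functions attaining the maximum [2, Propositions 2.1.2, 2.1.5, 2.2.7 and 2.3.12].

The *Goldstein $\varepsilon$-subdifferential* is $\partial^G_\varepsilon f(x)=\operatorname{cl\,conv}\bigcup_{z\in B(x;\varepsilon)}\partial f(z)$, where $B(x;\varepsilon)$ is the open ball.

For $x\in X$, let $F(x)=\bigcup_i\partial f_i(x)$ and $G(x)=\bigcup_{l:\,g_l(x)=0}\partial g_l(x)$. The point $x$ is *weakly Pareto stationary* if

$$0\in\operatorname{conv}F(x)+\operatorname{cl\,cone}G(x),$$

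where cone denotes the convex conical hull and $\operatorname{cone}\emptyset=\{0\}$.

Our main tool is the Bolzano–Weierstrass theorem in the following form.

**(S)** *If the terms of a bounded sequence in $\mathbb R^n$ are pairwise at distance at least $c>0$, then the sequence is finite.*

## 3 Multiobjective double bundle method

In this section we restate MDBDC and prove that it terminates. The method begins by multiplying the objectives by positive constants, and $f_i$ denotes the scaled objective from now on.

### 3.1 Model and search direction

The *improvement function* is

$$H(z,x)=\max_{i,l}\{f_i(z)-f_i(x),\ g_l(z)\}.$$

Put $H_2=\sum_iq_i+\sum_ls_l$. Then $H_1(z,x)=H(z,x)+H_2(z)$ is the maximum of the *pieces* $f_i(z)-f_i(x)+H_2(z)$ and $g_l(z)+H_2(z)$, all of which are convex in $z$. Derivatives and subdifferentials refer to $z$. When the current point $x$ is fixed, we write $H(z)$ and $H_1(z)$.

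For a starting point $x_0\in X$, the assumptions of [9] are the following.

**A1:** All the sets $\partial H_1(z,x)$ and $\partial H_2(z)$ are polytopes.

**A2:** The set $\mathcal F_0=\{z\in X\mid f_i(z)\le f_i(x_0)\text{ for all }i\}$ is compact.

If $x\in\mathcal F_0$, then $H(x,x)=0$, and for $c\ge0$ the definition of $H$ gives

$$H(z,x)\le-c\quad\Longrightarrow\quad z\in\mathcal F_0\ \text{ and }\ f_i(z)\le f_i(x)-c\ \text{ for all }i.\tag{2}$$

Fix $x\in\mathcal F_0$. The method keeps two finite bundles, each containing data from $x$. For each of its points $y$, the bundle $\mathcal B_1$ stores a subgradient linearization at $y$ of every piece of $H_1$. The bundle $\mathcal B_2$ stores linearizations of $H_2$, with slopes $h_2(y)$. Let $\hat H_1$ and $\hat H_2$ be the maxima of the respective linearizations, and let $\hat H=\hat H_1-\hat H_2$.

The stored slope $h_1(y)$ of a piece attaining the maximum at $y$ belongs to $\partial H_1(y)$. Hence, for all $z$ and all points $y$ of $\mathcal B_1$,

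$$H_1(y)+h_1(y)^T(z-y)\le\hat H_1(z)\le H_1(z),\qquad \hat H_2(z)\le H_2(z),\tag{3}$$

and both models are exact at $x$.

Given $t>0$, the search direction $d_t$ is a global minimizer of the continuous coercive function $\hat H(x+d)+\|d\|^2/(2t)$. We write

$$\Delta=-\hat H(x+d_t),\qquad M=\|h_1(x)\|+\max_{y\in\mathcal B_2}\|h_2(y)\|.$$

The following estimate corresponds to [9, Lemmas 3.2 and 3.3].

**Lemma 3.1.** *We have $\|d_t\|^2/(2t)\le\Delta\le M\|d_t\|$. In particular, $\|d_t\|\le 2tM$.*

*Proof.* For the first inequality, compare $d_t$ with $d=0$ and use $\hat H(x)=0$. For the second, subtract $\hat H_2(x+d_t)\le H_2(x)+\max_y\|h_2(y)\|\,\|d_t\|$ from $\hat H_1(x+d_t)\ge H_1(x)-\|h_1(x)\|\,\|d_t\|$. □

### 3.2 Testing stationarity

Subgradients of $H$ are computed by perturbing a direction, as in [5]. Given a point $z$, a direction $d$ and signs $\sigma_i\in\{-1,1\}$, put $e=d+(\sigma_1\alpha,\sigma_2\alpha^2,\dots,\sigma_n\alpha^n)$. Call $\alpha>0$ *admissible* if $w\mapsto w^Te$ has unique maximizers $w_1$ on $\partial H_1(z)$ and $w_2$ on $\partial H_2(z)$, and these also maximize $w^Td$ on the same sets. For any admissible $\alpha$, write $\xi(z;d)=w_1-w_2$.

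The next lemma replaces [9, Theorems 3.4 and 3.5]. Its proof follows the idea of lexicographic differentiation [12].

**Lemma 3.2.** *Under **A1**, all small $\alpha>0$ are admissible, and $\xi=\xi(z;d)$ satisfies $\xi^Td=H'(z;d)$ and $\xi\in\partial H(z)$.*

*Proof.* Let $w\ne w'$ be vertices of one of the two polytopes. Then $(w-w')^Te$ is a nonzero polynomial in $\alpha$ with constant term $(w-w')^Td$. For small $\alpha>0$ it does not vanish, and it has the sign of its constant term if that term is nonzero. There are finitely many such pairs, so small $\alpha$ are admissible.

For admissible $\alpha$ we have $\xi^Td=H_1'(z;d)-H_2'(z;d)=H'(z;d)$. Moreover, the vertices $w_1$ and $w_2$ remain the maximizers for all directions $e'$ near $e$, so $H'(z;e')=\xi^Te'$ for these directions. Thus, for any $u$ and small $\rho>0$,

$$\rho\,\xi^Tu=H'(z;e+\rho u)-H'(z;e)=\lim_{\lambda\downarrow0}\frac{H(z+\lambda e+\lambda\rho u)-H(z+\lambda e)}{\lambda}\le\rho\,H^\circ(z;u).$$

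Hence $\xi\in\partial H(z)$. □

---

**Algorithm 1** Stationarity test at $x$

*Data:* $\delta,m_1\in(0,1)$, $\varepsilon>0$ and $\mu\in(0,m_1]$.

**Step 0.** *(Initialization)* Take a unit vector $d_0$, and put $\xi_0=\xi(x;d_0)$ and $j=0$.

**Step 1.** *(Stopping test)* Let $u_j$ be the point of least norm in $\operatorname{conv}\{\xi_0,\dots,\xi_j\}$. If $\|u_j\|\le\delta$, return $x^+=x$.

**Step 2.** *(New subgradient)* Put $d=-u_j/\|u_j\|$ and $\xi_{j+1}=\xi(x;d)$. If $\xi_{j+1}^Td>-m_1\|u_j\|$, go to Step 4.

**Step 3.** *(Step-length)* Compute

$$\beta^*=\max\{\beta\ge0\mid H(x+\beta d)\le-\mu\beta\|u_j\|\}.\tag{4}$$

If $\beta^*\ge\varepsilon$, return $x^+=x+\beta^*d$. Otherwise replace $\xi_{j+1}$ by $\xi(x+\beta^*d;d)$.

**Step 4.** *(Update)* Increase $j$ by one and go to Step 1.

---

This is Algorithm 1 of [9], written without its backward jump and with the two repairs mentioned in the introduction. First, the condition printed in [9] in place of the one in (4) is $H(x+\beta d)<0$; see Example 4.1. Second, the subgradient at $\tilde x=x+\beta^*d$ is printed there as one of $H(\cdot,\tilde x)$. We read this as a misprint for $H(\cdot,x)$, since [9] states that the stored vectors belong to $\partial_\varepsilon^GH(x,x)$.

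### 3.3 Algorithm

The original method has specific rules for updating $t$ and the bundles between main iterations, and for choosing between $c_2$ and $c_3$ below. The proof holds for all such choices, so we leave them free.

---

**Algorithm 2** MDBDC

For $h=0,1,\dots$, obtain $x_{h+1}$ by running Algorithm 3 at $x=x_h$, with any finite bundles containing data from $x_h$. If $x_{h+1}=x_h$, stop with $x^*=x_h$.

---

**Algorithm 3** Main iteration at $x$

*Data:* $\delta,m_2,r,c_1,c_2,c_3\in(0,1)$, $\theta>0$, $\eta\ge0$ and $R>1$.

**Step 1.** *(Criticality)* If $\|h_1(x)-h_2(x)\|<\delta$, return the output of Algorithm 1. Otherwise put $t_{\min}=r\theta/(2M)$ and take $t\in[t_{\min},Rt_{\min}]$.

**Step 2.** *(Direction)* Compute $d_t$ and $\Delta$.

**Step 3.** *(Small step)* If $\|d_t\|<\delta$ or $\Delta<\eta$, return the output of Algorithm 1.

**Step 4.** *(Descent)* Put $y=x+d_t$. If $H(y)\le-m_2\Delta$, return $y$.

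**Step 5.** *(Null step)*

(a) If $y\notin\mathcal F_0$ and $\|d_t\|>\theta$, replace $t$ by $t-c_1(t-t_{\min})$ and go to Step 2.

(b) Otherwise replace $t$ by $t-c(t-t_{\min})$, where $c\in\{c_2,c_3\}$, and add the linearizations at $y$ to both bundles.

**Step 6.** *(Parameters)* Recompute $M$ and $t_{\min}=r\theta/(2M)$, and go to Step 2.

---

### 3.4 Convergence

We prove one lemma for each inner loop and then the main theorem. In both lemmas, **A1** and **A2** hold and $x\in\mathcal F_0$.

**Lemma 3.3.** *Algorithm 1 terminates. Either $x^+=x$ and $\partial^G_\varepsilon H(x,x)$ contains a vector of norm at most $\delta$, or $H(x^+)\le-\mu\varepsilon\delta$.*

*Proof.* The set in (4) is closed and contains $0$. It is bounded by (2) and **A2**, so $\beta^*$ exists.

Whenever Step 4 is reached, we have $\xi_{j+1}^Td\ge-m_1\|u_j\|$. This is immediate if we come from Step 2. If we come from Step 3, the maximality of $\beta^*$ gives

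$$H(x+\beta d)-H(x+\beta^*d)>-\mu(\beta-\beta^*)\|u_j\|\quad\text{for all }\beta>\beta^*,$$

so $\xi_{j+1}^Td=H'(x+\beta^*d;d)\ge-\mu\|u_j\|\ge-m_1\|u_j\|$ by Lemma 3.2.

On the other hand, $u_j$ has least norm in a convex set containing $\xi_0,\dots,\xi_j$. Hence $\xi_i^Tu_j\ge\|u_j\|^2$, that is, $\xi_i^Td\le-\|u_j\|$ for $i\le j$. Therefore

$$\|\xi_{j+1}-\xi_i\|\ge(\xi_{j+1}-\xi_i)^Td\ge(1-m_1)\|u_j\|>(1-m_1)\delta\quad\text{for all }i\le j.$$

All the $\xi_i$ are subgradients of $H$ at points of $B(x;\varepsilon)$, so they are bounded. By (S), the algorithm terminates.

At an exit in Step 1, the required vector is $u_j$. At an exit in Step 3, we have $H(x^+)\le-\mu\beta^*\|u_j\|\le-\mu\varepsilon\delta$. □

**Lemma 3.4.** *Let $\gamma=\delta^3/(Rr\theta)$. After finitely many steps, Algorithm 3 either calls Algorithm 1 or returns a point $y$ with $H(y)\le-m_2\gamma$.*

*Proof.* If Step 1 does not call Algorithm 1, then $M\ge\|h_1(x)-h_2(x)\|\ge\delta$, so initially $t\le Rr\theta/(2\delta)$. Afterwards $t_{\min}$ does not increase, and hence $t\ge t_{\min}$ persists and $t$ does not increase. Whenever Step 4 is reached, Lemma 3.1 thus gives

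$$\Delta\ge\frac{\delta^2}{2t}\ge\gamma.$$

This proves the estimate for a point returned in Step 4. It remains to show that Step 5 is executed finitely often.

The points added in Step 5(b) lie within distance $\theta$ of $\mathcal F_0$. Thus they lie in an open ball, on which $H_1$ has a Lipschitz constant $K>0$. If $y'$ is added before $y$, the failed descent test at $y$ and (3) give

$$(1-m_2)\gamma<H(y)-\hat H(y)\le H_1(y)-\hat H_1(y)\le H_1(y)-H_1(y')-h_1(y')^T(y-y')\le2K\|y-y'\|.$$

By (S), Step 5(b) is executed finitely often.

An infinite run would therefore eventually use only Step 5(a), with $M$ and $t_{\min}$ fixed and $t\to t_{\min}$. Then $\|d_t\|\le2tM\to r\theta<\theta$, contradicting the condition in Step 5(a). □

**Theorem 3.5.** *Let **A1** and **A2** hold. For any $\delta\in(0,1)$, $\varepsilon>0$ and $\mu\in(0,m_1]$, MDBDC with the step-length (4) stops after finitely many steps at a point $x^*\in\mathcal F_0$ such that*

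$$\|\xi^*\|\le\delta\quad\text{for some }\xi^*\in\partial^G_\varepsilon H(x^*,x^*).\tag{5}$$

*The number of main iterations is at most $1+(f_1(x_0)-\min_{\mathcal F_0}f_1)/\kappa$, where $\kappa=\min\{\mu\varepsilon\delta,\ m_2\delta^3/(Rr\theta)\}$.*

*Proof.* By Lemmas 3.3 and 3.4, a main iteration at $x_h\in\mathcal F_0$ is finite. It either stops the method at a point satisfying (5) or gives $H(x_{h+1},x_h)\le-\kappa$. In the second case, (2) shows that $x_{h+1}\in\mathcal F_0$ and $f_1(x_{h+1})\le f_1(x_h)-\kappa$. Since $f_1$ attains a minimum on $\mathcal F_0$, the result follows. □

We close the section with the consequence of (5) for problem (1).

**Theorem 3.6.** *Let **A1** and **A2** hold. Let $x^*_\nu$ be the final points in Theorem 3.5 for a fixed $x_0$ and tolerances $\delta_\nu,\varepsilon_\nu\to0$. Then $(x_\nu^*)$ has accumulation points, and each of them, say $\bar x$, is feasible and satisfies*

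$$0\in\operatorname{conv}\big(F(\bar x)\cup G(\bar x)\big).$$

*If $0\notin\operatorname{conv}G(\bar x)$, in particular if no constraint is active at $\bar x$, then $\bar x$ is weakly Pareto stationary.*

*Proof.* By **A2**, accumulation points exist and lie in $\mathcal F_0$. Pass to a subsequence with $x^*_\nu\to\bar x$. Let $C$ be the compact set $\operatorname{conv}(F(\bar x)\cup G(\bar x))$, fix $\rho>0$, and let $C_\rho$ be the closed convex set of points within distance $\rho$ of $C$.

Let $\nu$ be large and $z\in B(x_\nu^*;\varepsilon_\nu)$. Since $H$ is continuous and $H(\bar x,\bar x)=0$, no constraint with $g_l(\bar x)<0$ attains the maximum in $H(z,x^*_\nu)$. By upper semicontinuity, the subdifferentials at $z$ of the objectives and of the other constraints lie in $C_\rho$. Hence $\partial^G_{\varepsilon_\nu}H(x^*_\nu,x^*_\nu)\subseteq C_\rho$, and (5) gives $\operatorname{dist}(0,C)\le\delta_\nu+\rho$. Letting $\nu\to\infty$ and then $\rho\to0$ yields $0\in C$.

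If $G(\bar x)$ is empty, we are done. Otherwise $0=\lambda a+(1-\lambda)b$ with $a\in\operatorname{conv}F(\bar x)$, $b\in\operatorname{conv}G(\bar x)$ and $\lambda\in[0,1]$. The condition $0\notin\operatorname{conv}G(\bar x)$ forces $\lambda>0$, and division by $\lambda$ completes the proof. □

## 4 Examples

The following examples explain why the statements of [9] had to be changed. They are not used in Section 3. Each satisfies **A1** and **A2** and has a single objective, so the scaling in [9] has no effect.

**Example 4.1** *(The step-length).* The set $\{\beta\ge0\mid H(x+\beta d)<0\}$ used in [9] is an open subset of $(0,\infty)$, so it never has a largest element. Consider its two natural readings for $n=1$, $\varepsilon\le2$ and

$$q_1(z)=|z-1|+|z+1|,\qquad p_1(z)=|z|+q_1(z),\qquad r_1\equiv-1,\qquad s_1\equiv0.$$

Suppose first that the supremum is taken, and let $x=\pm1$. Then $H(z)=|z|-1$, $H_1=p_1-1$ and $H_2=q_1$, and $h_1(x)=h_2(x)=x$ is a valid choice of subgradients. So Algorithm 1 is called. It finds $d=-x$, and the set above is $(0,2)$. Hence $x^+=-x$, and the method cycles for all values of the other parameters.

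Suppose instead that any $\beta\ge\varepsilon$ in the set may be taken. If $Rr\theta<\delta$, Lemma 3.1 shows that every main iteration calls Algorithm 1. Then $x_h=(-1)^h(1+2^{-h})$ is a possible infinite run.

The proof of [9, Theorem 3.10] overlooks such runs because it treats an accumulation point of $(x_h)$ as its limit.

**Example 4.2** *(The tolerances).* Let $f_1(z)=z^2$ and $g_1\equiv-1$, with $q_1=s_1=0$, and let $x_0=\delta/4$. Then $h_1(x_0)-h_2(x_0)=\xi_0=\delta/2$, so the method stops at $x_0$. No constraint is active and $f_1'(x_0)\ne0$. Thus the final point need not be weakly Pareto stationary, contrary to [9, Theorem 3.11].

**Example 4.3** *(The constraint qualification).* Theorem 3.11 of [9] assumes that the polar cone of $G(x)$ is contained in the contingent cone of $X$ at $x$. Let $f_1(a,b)=a^2+b^2$ and $g_1(a,b)=|a|$, with $q_1=s_1=0$, and let $x_0=(0,1)$. At every feasible point, $G(x)=[-1,1]\times\{0\}$ and both cones equal $\{0\}\times\mathbb R$, so the assumption holds.

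Since $H(\cdot,x_0)\ge0$, no descent step exists and the step-length rule is never reached. The method therefore stops at $x_0$ for all $\delta$ and $\varepsilon$. However,

$$\operatorname{conv}F(x_0)+\operatorname{cl\,cone}G(x_0)=\mathbb R\times\{2\}.$$

So this constraint qualification does not give weak Pareto stationarity even in the limit, and it cannot replace the condition in Theorem 3.6. As $0\in\partial H(x_0,x_0)$, the example also contradicts [9, Theorem 3.1(iii)].

## 5 Conclusions

Under the original assumptions and with the repaired stationarity test, MDBDC terminates at an approximately Clarke stationary point of the improvement function. The proof consists of one separation inequality for each inner loop and a fixed decrease in the outer loop. As the tolerances vanish, accumulation points of the final points are weakly Pareto stationary whenever $0\notin\operatorname{conv}G(\bar x)$.

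The argument bounds the number of main iterations, but it gives no dimension-free bound for the inner loops. For that purpose, estimates of the kind used in [3, 8] remain the appropriate tool. Like the proof in [9], it applies to the algorithm as stated, where no cuts are discarded during a main iteration.
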